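# One Schrödinger Bridge Path, Exponentially Many Recodings: Limits of Tuning in Statistical Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrödinger bridge matching merges a file on $(X,Y)$ with a file on $(X,Z)$, leaving one regularization parameter $\lambda$ to be chosen from a few complete records. We determine how hard this choice can be when $Y$ and $Z$ have $k$ states, missing values are imputed by the mode of the exact bridge posterior, and the criterion is accuracy. For the alignment cost of Koo, Lim and Sohn, with a covariate taking 11 values in $\mathbb R^5$, we construct marginals for which the interval $1\le\lambda\le2$ produces $2^{\Omega(k)}$ recodings of $Z$ into $Y$ at one covariate value. No bridge produces more than $4^k$. With known marginals and $n$ complete records, the worst-case regret against the best $\lambda$ is then of order $\min\{1,\sqrt{k/n}\}$, a rate also attained by a frequency table that ignores both files. Even when the population is known, it is NP-hard to tell whether some $\lambda\in[1,2]$ has accuracy at least 99% or all have accuracy at most 1%. The examples are worst-case constructions and rely on near ties in the posterior.

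## 1 Introduction

Two surveys often describe the same characteristic in different classifications. Translating one code into the other without linked records is known as data recoding (Garès and Omer, 2022). It is a case of statistical matching, in which one file reveals $P_{X,Y}$, another reveals $P_{X,Z}$, and the population $P=P_{X,Y,Z}$ is unknown. The classical solution is the conditionally independent law $P_\rho=P_XP_{Y\mid X}P_{Z\mid X}$. Going beyond it requires further assumptions or some complete records (Singh et al., 1993).

Koo, Lim and Sohn (2026) propose an economical use of such records. They tilt $P_\rho$ by a cost $c$ and restore the observed marginals, which gives a curve of Schrödinger bridges $Q_\lambda$. Their alignment cost
$$c_{\rm align}(y,z)=\big|\mathbb E[X\mid Y=y]-\mathbb E[X\mid Z=z]\big|^2$$
is determined by the two files, so complete records are needed only to select $\lambda$. They prove that some $\lambda$ improves on $P_\rho$ in relative entropy whenever $\delta_c=(\mathbb E_{P_\rho}-\mathbb E_P)[c]>0$. In their experiments, 50 complete records usually select $\lambda$ almost as well as 10,000. They ask for a tuning criterion that needs no assumptions.

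We show that, for modal recoding, no criterion can guarantee this economy. The curve $Q_\lambda$ can be so rich that selecting one point on it takes as many records, up to a constant, as learning the recoding from scratch. This happens for the alignment cost itself and for populations with $\delta_c>0$.

**Contributions.** Throughout, $Y$ and $Z$ have $k$ states. First, we show that the potentials of a quadratic-cost bridge in $\mathbb R^5$ can evaluate a circuit in the variable $1/\lambda$. Second, we prove that the largest number of modal recodings along one path, at one covariate value, is $2^{\Theta(k)}$. Third, for a bounded number of covariate values, we obtain matching worst-case bounds on the number of complete records needed to compete with the most accurate $\lambda$. Finally, we prove that optimizing this accuracy over $\lambda\in[1,2]$ is NP-hard, even approximately.

## 2 Schrödinger Bridges that Evaluate Circuits

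### 2.1 The bridge path and modal completion

Let $X$ take values in a finite set $\mathcal X$, and let $Y,Z\in[k]=\{1,\dots,k\}$. We assume that $P_{X,Y}$ and $P_{X,Z}$ are strictly positive and known, as they would be with unlimited files. Write $\Pi$ for the set of laws with these marginals. For a real-valued cost $c$ and $\lambda>0$, the bridge is
$$Q_\lambda=\arg\min_{Q\in\Pi}\big\{\mathbb E_Q[c]+\lambda\,\mathrm{KL}(Q\|P_\rho)\big\}.$$
It is the unique member of $\Pi$ of the form $A(x,y)B(x,z)e^{-c(x,y,z)/\lambda}$ (Csiszár, 1975; Koo et al., 2026, Proposition 2.1). We call a function of $y$ plus a function of $z$ *separable*. Adding a separable term to $c$ changes neither $Q_\lambda$ nor $\delta_c$.

The *modal completion* and the accuracy of a rule $h$ are
$$h_\lambda(x,z)=\arg\max_y Q_\lambda(y\mid x,z),\qquad \mathrm{Acc}_P(h)=P\big(h(X,Z)=Y\big),$$
with ties resolved toward the smallest $y$. Koo et al. use posterior modes for discrete reconstruction (their Appendix B.2, with $Y$ and $Z$ exchanged). They use posterior samples for downstream training, which we discuss in Section 3.4.

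#### 2.1.1 Comparison to existing results

Exponentially long regularization paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Those paths are piecewise linear, and the constructions count changes of support. Allamigeon et al. (2018) give log-barrier central paths with exponential curvature, using specially designed constraints. An entropic plan has full support and fixed transportation constraints, so these constructions do not apply to it.

For finite entropic transport, the behavior as $\lambda\to0$ is well understood (Cominetti and San Martín, 1994; Weed, 2018). The closest oscillation result is due to Gwóźdź (2026). She alternates infinitely many scales on a Cantor set so that the plans have no limit as $\lambda\to0$. We also use separated scales, but each oscillating signal feeds the next. The number of oscillations therefore doubles with every two added states, on a fixed interval of $\lambda$. We know of no earlier superpolynomial lower bound for the entropic path on $k$ points.

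Balcan et al. (2017) and Balcan and Sharma (2021) derive linear pseudo-dimension bounds for one hyperparameter from exponentially many oscillations, in clustering and in graph-based learning. We borrow that strategy. Their samples are entire problem instances, whereas ours are single records from one instance.

### 2.2 Circuits carried by the potentials

Put $t=1/\lambda$ and $T=[1/2,1]$. For a real $k\times k$ matrix $C$, let $S(t)$ be the unique doubly stochastic matrix of the form $\exp(u_y+v_z-tC_{yz})$ (Sinkhorn, 1964). If the cost is $C$ and both conditional marginals at $x$ are uniform, then $Q_\lambda(y\mid x,z)=S_{yz}(t)$.

A *circuit of size $N$* is a sequence of functions $w_1=0,w_2,\dots,w_N$ on $T$ with
$$w_g(t)=\frac12\log\sum_{i\in I_g}e^{w_i(t)}-\frac12\log\sum_{i\in J_g}e^{-w_i(t)}-\frac{a_gt}{2},\qquad g\ge2. \tag{1}$$
Here $|a_g|\le1$, and each of $I_g,J_g\subset[g-1]$ consists of one index or two consecutive indices. Equation (1) gives the potential at which a weakly attached state receives as much mass as it sends.

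To read off the signs of $m$ outputs, we append $m$ consecutive *blocks* of $b$ states each, so that $k=N+bm$. For $\sigma\in\{\pm1\}^m$, define a permutation $\tau_\sigma$ of $[k]$ as follows. It fixes $[N]$ pointwise. On block $j$, it is the identity if $\sigma_j=1$ and the cyclic shift $z\mapsto z+1$ if $\sigma_j=-1$.

**Proposition 2.1.** *Fix a circuit of size $N$, outputs $o_1,\dots,o_m\in[N]$ with $m\ge1$, a block size $b\ge2$, and $\gamma\in(0,1]$. There is a nonnegative $k\times k$ matrix $C$, with $k=N+bm$, such that:*

*(a) Its zeros are exactly the entries $(\tau_\sigma(z),z)$, over all $\sigma$ and $z$. Up to a separable term, $C_{yz}=|\alpha_y-\beta_z|^2$ for some $\alpha_y,\beta_z\in\mathbb R^5$.*

*(b) For all $t\in T$, we have $S_{gg}(t)>1/2$ for $g\le N$, and each column of $S(t)$ attains its maximum only at zeros of $C$.*

*(c) If $t\in T$ and $\sigma_jw_{o_j}(t)\ge\gamma$, then $S_{\tau_\sigma(z),z}(t)>1/2$ for every state $z$ of block $j$ other than the last.*

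*(d) If all $a_g\in\{0,\pm1\}$ and $\gamma=e^{-\Gamma}$ for a positive integer $\Gamma$, then $C,\alpha,\beta$ are rational and computable in time polynomial in $k$ and $\log\Gamma$.*

### 2.3 Realization by the alignment cost

An *aligned instance* is a pair of positive marginals with $\mathcal X\subset\mathbb R^5$ and $|\mathcal X|=11$, equipped with the cost $c_{\rm align}$.

**Proposition 2.2.** *Let $C$ be as in Proposition 2.1, and let $p,\kappa\in(0,1)$. There is an aligned instance in which $c_{\rm align}-C$ is separable, $P(X=0)=p$, and both conditional marginals at $X=0$ are uniform. At the other covariate values, all conditional marginal probabilities lie in $[(1-\kappa)/k,(1+\kappa)/k]$. For rational data, the instance is computable in polynomial time.*

Given a coupling $\pi$ of two uniform laws on $[k]$, let $P[\pi]\in\Pi$ be the population in which $(Y,Z)\sim\pi$ at $X=0$, while $Y$ and $Z$ are conditionally independent elsewhere. If $\pi$ is supported on the zeros of $C$, then
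$$\delta_c=\frac{p}{k^2}\sum_{y,z}C_{yz}>0. \tag{2}$$
All our hard populations have this form. In particular, their true coupling at $X=0$ is an optimal transport plan for the alignment cost.

## 3 Theoretical properties

All proofs are in Appendix A.

### 3.1 The number of recodings along the path

**Theorem 3.1.** *Let $k\ge6$.*

*(i) There is an aligned instance for which the maps $h_\lambda(0,\cdot)$, $\lambda\in[1,2]$, take at least $2^{\lfloor(k-2)/4\rfloor}$ different values.*

*(ii) There is an aligned instance in which one posterior probability $Q_\lambda(y\mid0,z)$ crosses $1/2$ at least $2^{\lfloor k/2\rfloor-3}$ times on $[1,2]$.*

*(iii) For any marginals, cost and $x$, the maps $h_\lambda(x,\cdot)$, $\lambda>0$, take at most $\binom{2k-1}{k}<4^k$ different values.*

Parts (i) and (ii) are also statements about ordinary entropic optimal transport, with squared Euclidean cost, between two uniform measures on $k$ points of $\mathbb R^5$.

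### 3.2 The number of complete records

A *procedure* knows both marginals, observes $n$ independent triples from $P$, and returns a rule $\hat h$. It may be randomized, and $\hat h$ need not come from a bridge. Thus the lower bounds below cover every tuning criterion, as well as methods that learn a new cost.

**Theorem 3.2.**

*(i) For every $k\ge8$ and $n\ge1$, there is an aligned instance on which every procedure satisfies*
$$\max_{\lambda\in[1,2]}\mathrm{Acc}_P(h_\lambda)-\mathbb E\,\mathrm{Acc}_P(\hat h)\ \ge\ \frac1{500}\min\Big\{1,\sqrt{k/n}\Big\}$$
*for some $P\in\Pi$ with $\delta_c>0$.*

*(ii) Let $0<\varepsilon<1/2$ and $1\le n\le\varepsilon^2k/9$. There is an aligned instance on which every procedure satisfies*
$$\max_{\lambda\in[1,2]}\mathrm{Acc}_P(h_\lambda)\ge1-\varepsilon,\qquad \mathbb E\,\mathrm{Acc}_P(\hat h)\le\tfrac12+\varepsilon$$
*for some $P\in\Pi$ with $\delta_c>0$. For even $k$, the analogous bounds $1-2\varepsilon$ and $\frac12+3\varepsilon$ hold for the AUC in predicting the parity of $Y$. Here the bridge scores by its posterior probability, and the procedure may return any score.*

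*(iii) For any marginals, cost and $P\in\Pi$, maximizing empirical accuracy over any set of values of $\lambda$ has expected regret at most $2\sqrt{|\mathcal X|k/n}$ against the best value in that set. Predicting the most frequent $y$ in each cell $(x,z)$ satisfies the same bound against every rule.*

On aligned instances, reaching a small regret $\varepsilon$ therefore takes $\Theta(k/\varepsilon^2)$ complete records in the worst case. Validation is rate-optimal, but so is discarding both files.

Part (ii) also limits grid search. By Hoeffding's inequality, $O(\log|\Lambda|)$ records locate the best point of a grid $\Lambda$ to within a fixed tolerance. Hence a grid chosen from the two files needs $2^{\Omega(k)}$ points, in the worst case, to come within $1/4$ of the best accuracy for every population.

### 3.3 Hardness with a known population

Unlimited complete records remove the statistical obstacle, but the search for $\lambda$ remains hard.

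**Theorem 3.3.** *Fix a rational $\varepsilon\in(0,1/2)$. The input is a population $P$, given by rational probabilities and covariate values, whose marginals form an aligned instance and which satisfies $\delta_c>0$. It is NP-hard to distinguish the cases*
$$\max_{\lambda\in[1,2]}\mathrm{Acc}_P(h_\lambda)\ge1-\varepsilon\qquad\text{and}\qquad\max_{\lambda\in[1,2]}\mathrm{Acc}_P(h_\lambda)\le\varepsilon .$$

### 3.4 Contrast with sampled completion

Drawing $\hat Y$ from the posterior has accuracy $\mathbb E_P[Q_\lambda(Y\mid X,Z)]$. This quantity is Lipschitz in $Q_\lambda$, and the Pythagorean argument of Csiszár (1975) shows that it takes few records to tune.

**Proposition 3.4.** *For any marginals, cost and $n\ge1$, there is a grid of at most $1+n\log k$ values such that every $Q_\lambda$ is within total variation $1/\sqrt{2n}$ of a bridge on the grid. For every $P\in\Pi$, maximizing the empirical sampled accuracy over this grid has expected regret at most*
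$$\frac{1+\sqrt{\log(1+n\log k)}}{\sqrt{2n}}$$
*against all $\lambda>0$.*

At a fixed tolerance, $O(\log\log k)$ records thus suffice for sampled completion, whereas modal completion can require $\Omega(k)$. The proposition also explains why our examples involve near ties. Among exponentially many bridges on one path, some two must be exponentially close.

## 4 Conclusion

A Schrödinger bridge has one free parameter, yet its modal completions can encode a number of independent decisions proportional to the number of categories. Neither the alignment cost nor the condition $\delta_c>0$ prevents this. A guarantee that a fixed number of complete records finds a nearly most accurate modal rule must therefore use further assumptions, such as a posterior margin.

**Broader impacts and limitations.** Our examples have widely separated scales and extremely small posterior margins, and they concern the exact bridge. They do not contradict the experiments of Koo et al., which compare ten values of $\lambda$ and train on sampled completions. They do suggest reporting posterior margins together with modal recodings. We prove no lower bound for $R^2$, for a bridge with binary $Y$, or for a scalar covariate. The exact base of the exponential in Theorem 3.1 remains open.

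# Appendix

## A Proofs

### A.1 Proposition 2.1

*Proof.* Divide $[k]$ into $G=N+m$ consecutive groups. Group $g\le N$ is $\{g\}$, and group $N+j$ is block $j$. When discussing a group, we write its states as $s+1,\dots,s'$. Put
$$L=\lceil2\log(1/\gamma)\rceil+20k,\qquad \eta=k^2e^{6k-L/2}.$$
Since $k\ge3$, we have $\eta\le\gamma/(50k)$.

Assign each matrix entry a *level* and a requirement on its cost.

- Level $0$ consists of the entries $(\tau_\sigma(z),z)$, with cost $0$.
- Level $g$, for $2\le g\le N$, consists of the entries $(i,g)$ for $i\in I_g$, with cost $gL+a_g$, and $(g,i)$ for $i\in J_g$, with cost $gL$.
- Level $g=N+j$ consists of the three entries $(s,s')$, $(s+1,o_j)$ and $(s',1)$ associated with block $j$, each with cost $gL$.
- Level $G+1$ consists of all other entries, each with cost at least $(G+1)L$.

For $2\le g\le G$, an entry of level $g$ has one index in group $g$ and the other in an earlier group.

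**Step 1: a Euclidean cost meeting the requirements.** We take $C_{yz}=U_z(y)+V_y(z)$, where the polynomials $U_z$ have degree at most 3 and the polynomials $V_y$ have degree at most 2. Start with $U_1=V_1=0$ and treat the groups in order.

First consider each row $y$ of the new group and its entries in columns $z\le s$, for which $U_z$ is already fixed. Exact values are prescribed in no column, in one column, or in two consecutive columns. Let $V_y$ interpolate the required values, and add a large multiple of $(z-i)(z-i')$, where $i\le i'$ are the smallest and largest prescribed columns. This polynomial is positive at all other integers, so the lower bounds are met too. If no value is prescribed, take a large constant.

Next consider each column $z$ of the new group and its entries in rows $y\le s'$, for which $V_y$ is now fixed. If $z<s'$, the prescribed rows are $z,z+1$, and we proceed as before. If $z=s'$, they are $I\cup\{s'\}$, where $I=I_g$ for a gate and $I=\{s,s+1\}$ for a block. Interpolate and add a large multiple of
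$$(y-\min I)(y-\max I)(s'-y),$$
which is positive in all other rows $y\le s'$.

Write $U_z(y)=\sum_rU_{zr}y^r$ and $V_y(z)=\sum_rV_{yr}z^r$, and set
$$\alpha_y=(y,y^2,y^3,V_{y1},V_{y2}),\qquad \beta_z=-\tfrac12(U_{z1},U_{z2},U_{z3},z,z^2).$$
Then $C_{yz}=-2\langle\alpha_y,\beta_z\rangle+U_{z0}+V_{y0}$, which proves (a).

For (d), choose each large multiple to be the least sufficient nonnegative integer. Start from the magnitude bound $(G+1)L$. Each group multiplies this bound by $k^{O(1)}$ and the common denominator by a divisor of $(k!)^{O(1)}$. All bit lengths are therefore polynomial in $k$ and $\log L$.

**Step 2: approximate potentials.** Fix $t\in T$. For $g\le N$, put $u_g=w_g(t)$ and $v_g=-w_g(t)$. On the states of block $j$, put $u=\omega_j$ and $v=-\omega_j-\log2$, where
$$2\omega_j=u_s-\log2-\log\big(1+e^{-w_{o_j}(t)}\big).$$
Induction gives $|w_g|\le g-1$ and $|\omega_j|\le N+1$, so all $|u_y|,|v_z|\le k$. The matrix $S^0_{yz}=\exp(u_y+v_z-tC_{yz})$ has three properties.

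1. Its level-0 entries equal $1$ at gates and $1/2$ in blocks, so they form a doubly stochastic matrix.
2. For $2\le g\le G$, the level-$g$ entries in the rows of group $g$ have the same total as those in its columns. For a gate this is (1), and for a block it is the definition of $\omega_j$.
3. For $g\le G$, the total mass of all levels above $g$ is at most $\eta$ times any entry of level $g$. Indeed, that mass is at most $k^2e^{3k-t(g+1)L}$, the entry is at least $e^{-3k-tgL}$, and $t\ge1/2$.

**Step 3: comparison with the exact scaling.** View entries as edges of the bipartite graph of rows and columns. Suppose a connected subgraph has nonnegative prescribed row and column sums, with the same total on both sides. Then a signed matrix supported on a spanning tree has these sums, and its entries are bounded in absolute value by that total. The entry on a tree edge is, up to sign, the row total minus the column total on one side of the edge.

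We use this fact to cancel the row and column sums contributed by each level $g\ge2$. For $g\le G$, property 2 allows us to treat group $g$ and the earlier groups separately. In group $g$ we use its level-0 entries. In the earlier groups we use their entries of level below $g$. Both graphs are connected. For level $G+1$ we use all entries of lower level.

By property 1, the corrected matrix $\tilde S$ has all row and column sums equal to one. Each entry changes by at most the mass of the levels above it. By property 3, $\tilde S$ is positive and $|\log(\tilde S/S^0)|\le2\eta$ entrywise.

The matrix $S-\tilde S$ has zero row and column sums, so it is a circulation. Each of its nonzero entries therefore lies on a cycle of length at most $2k$ along which the signs alternate. On this cycle, the alternating sum of $\log(S/\tilde S)$ equals the sum of its absolute values. The alternating sum of the separable function $\log(S/S^0)$ is zero. Hence $|\log(S/\tilde S)|\le4k\eta$ entrywise, and
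$$|\log(S_{yz}/S^0_{yz})|\le5k\eta\le\gamma/10\qquad\text{for all }y,z. \tag{3}$$
The level-0 entries of $S$ consequently exceed $0.9$ at gates and $0.45$ in blocks. The other entries of any column total less than $0.1$. This proves (b).

**Step 4: reading the sign.** Fix block $j$. In column $s+i$, let $d_i$ be the diagonal entry of $S$ and $d_i'$ the other level-0 entry. All these entries lie in $[1/4,1]$. Both matchings have zero cost and use the same rows and columns, so
$$\prod_{i=1}^bd_i=\prod_{i=1}^bd_i'. \tag{4}$$
Put $\mu=S_{s+1,o_j}$ and $\mu'=S_{s',1}$. Let $\zeta$ be the $S$-mass of all levels above $N+j$. By (3) and property 3,
$$\big|\log(\mu'/\mu)-w_{o_j}(t)\big|\le\gamma/5,\qquad \zeta\le2\eta\min\{\mu,\mu'\}.$$
Suppose $w_{o_j}(t)\ge\gamma$. Then $\mu'-\mu\ge4\gamma\mu/5\ge40k\eta\mu>12b\zeta$.

The marginal equations of the block include
$$d_i+d_i'=1-r_i'\quad(i<b),\qquad d_{i-1}'+d_i=1-r_i\quad(1<i<b),$$
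$$d_1+d_b'+\mu=1-r_1,\qquad d_{b-1}'+d_b+\mu'=1-r_b,$$
where the residuals are nonnegative, $\sum r_i\le\zeta$ and $\sum r_i'\le\zeta$. The first line shows that $d_1,\dots,d_{b-1}$ differ from one another by at most $\zeta$.

Assume that one of them is at most $1/2$. Then $d_i\le\frac12+\zeta$ and $d_i'\ge\frac12-2\zeta$ for all $i<b$. The second line gives
$$d_b-d_b'\le4\zeta-(\mu'-\mu)<0.$$
The derivative of $\log$ lies in $[1,4]$ on $[1/4,1]$, so
$$\sum_{i=1}^b\log(d_i/d_i')\le12(b-1)\zeta+4\zeta-(\mu'-\mu)<0.$$
This contradicts (4). Thus $d_i>1/2$ for all $i<b$.

Reversing the order of the block's rows and of its first $b-1$ columns exchanges the two matchings, and also exchanges $\mu$ with $\mu'$. The same argument therefore gives $d_i'>1/2$ for all $i<b$ when $w_{o_j}(t)\le-\gamma$. This proves (c). ∎

### A.2 Proposition 2.2

*Proof.* Translate the two point sets separately so that $\sum_y\alpha_y=\sum_z\beta_z=0$. This changes $|\alpha_y-\beta_z|^2$ by a separable term.

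Let $X=0$ with probability $p$. Otherwise let $X$ be uniform on the ten points $\pm Re_1,\dots,\pm Re_5$. Then $\mathbb EX=0$ and $\mathbb E[XX^\top]=(1-p)R^2I/5$. Define
$$P(Y=y\mid X=x)=\frac1k\Big(1+\frac{5\langle x,\alpha_y\rangle}{(1-p)R^2}\Big),$$
and define $P(Z=z\mid X=x)$ in the same way from $\beta_z$.

These probabilities sum to one. They lie in the required range once the integer $R$ exceeds $5/((1-p)\kappa)$ times the largest absolute coordinate of the points. Both $Y$ and $Z$ are uniform, and Bayes' rule gives $\mathbb E[X\mid Y=y]=\alpha_y$ and $\mathbb E[X\mid Z=z]=\beta_z$. ∎

### A.3 Theorem 3.1

*Proof.* Define
$$\phi_1(t)=\tfrac12(\log2-t),\qquad \phi_{j+1}(t)=\tfrac12\log\cosh\phi_j(t)-\tfrac12\epsilon_jt,$$
with $\epsilon_j\in(0,1]$ to be chosen. The functions $0,0,\phi_1,-\phi_1,\dots,\phi_m,-\phi_m$ form a circuit of size $2m+2$:

- The second zero uses $I=J=\{1\}$ and $a=0$.
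- The function $\phi_1$ uses $I=\{1,2\}$, $J=\{1\}$ and $a=1$.
- The function $\phi_{j+1}$ uses $I=\{2j+1,2j+2\}$, $J=\{1,2\}$ and $a=\epsilon_j$.
- Each negative is obtained by exchanging $I$ with $J$ and negating $a$.

We choose the $\epsilon_j$ so that the following holds for every $j$. For each sign pattern of length $j-1$, there is a subinterval of $T$ on which $\phi_1,\dots,\phi_{j-1}$ have those strict signs and $\phi_j$ takes both signs. For $j=1$, take $T$ itself.

Given the intervals for $j$, pick points $t^+,t^-$ in each with $\pm\phi_j(t^\pm)>0$. Choose $\epsilon_j$ so small that $\phi_{j+1}>0$ at all these finitely many points. Move from $t^+$ toward $t^-$ until the first zero of $\phi_j$. Before that zero $\phi_j$ is positive, and near it $\phi_{j+1}$ is negative. This gives the interval for the pattern extended by $+$. Starting from $t^-$ gives the interval for the pattern extended by $-$.

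It follows that there are $\gamma\in(0,1]$ and points $t_\sigma\in T$, for $\sigma\in\{\pm1\}^m$, such that
$$\sigma_j\phi_j(t_\sigma)\ge\gamma\qquad\text{for all }j\le m.$$
For any $k\ge(b+2)m+2$, pad the circuit with zeros to size $N=k-bm$. Apply Propositions 2.1 and 2.2 with outputs $\phi_1,\dots,\phi_m$. With $\lambda_\sigma=1/t_\sigma$, we obtain
$$Q_{\lambda_\sigma}\big(\tau_\sigma(z)\mid0,z\big)>\tfrac12\quad\text{whenever $z$ is not the last state of a block.} \tag{5}$$
Taking $b=2$ and $m=\lfloor(k-2)/4\rfloor$ proves (i).

For (ii), take $m=\lfloor k/2\rfloor-2$ and pad the circuit to size $k-2$. Attach a single block of size 2 with output $\phi_m$. There are $2^{m-1}$ disjoint intervals on which $\phi_m$ takes both signs. For small enough $\gamma$, Proposition 2.1(c) shows that $S_{k-1,k-1}(t)$ takes values on both sides of $1/2$ in each interval.

Part (iii) is the count of regions in a tropical hyperplane arrangement (Develin and Sturmfels, 2004), and we include a direct proof. Fix $x$. The label $h_\lambda(x,z)$ is the smallest maximizer of $f_y-c(x,y,z)$, where $f_y=\lambda\log A(x,y)$.

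Suppose two such maps $h,h'$, arising from $f,f'$, use each label equally often. Summing the optimality inequalities for $h$ over $z$ cancels the terms in $f$ and gives
$$\sum_zc(x,h(z),z)\le\sum_zc(x,h'(z),z).$$
By symmetry, equality holds. So each $h'(z)$ is also a maximizer for $f$, and hence $h(z)\le h'(z)$. By symmetry again, $h=h'$. A map is thus determined by its label counts, for which there are $\binom{2k-1}{k}$ possibilities. ∎

### A.4 Theorem 3.2

*Proof.* We apply Assouad's method (Tsybakov, 2009) to the instance in (5). Let $\pi_\sigma$ be the law of $(\tau_\sigma(Z),Z)$ for uniform $Z$. For $\theta\in(0,1]$, put
$$P_\sigma=P\Big[\tfrac{1+\theta}2\pi_\sigma+\tfrac{1-\theta}2\pi_{-\sigma}\Big].$$
Each $P_\sigma$ has $\delta_c>0$ by (2).

Flipping $\sigma_j$ affects only records with $X=0$ and $Z$ in block $j$, an event of probability $q=pb/k$. The Hellinger affinity of the two laws is $1-q+q\sqrt{1-\theta^2}\ge1-q\theta^2$. The total variation distance $V$ between their $n$-fold products therefore satisfies
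$$V\le\min\big\{nq,\ \theta\sqrt{2nq}\big\}.$$
Draw $\sigma$ uniformly. Pairing each $\sigma$ with its flip shows that every statistic $\psi\in[-1,1]$ satisfies
$$\mathbb E[\sigma_j\psi]\le V. \tag{6}$$

For $z$ in block $j$, let $\psi$ equal $1$, $-1$ or $0$ according as $\hat h(0,z)$ is $z$, its cyclic successor, or neither. The conditional accuracy at $(0,z)$ is at most $(1+\theta\sigma_j\psi)/2$. By (6), its mean is at most $(1+\theta V)/2$.

**(i)** By (5) and Proposition 2.1(b), the rule $h_{\lambda_\sigma}(0,\cdot)$ is always correct on $[N]$. In each block, it has accuracy $(1+\theta)/2$ on $b-1$ states and at least $(1-\theta)/2$ on the last. Away from $X=0$, the accuracies of any two rules differ by at most $\kappa$. The regret, averaged over $\sigma$, is therefore at least
$$\frac{pm\theta}{2k}\,(b-2-bV)-\kappa .$$
Choose
$$b=4,\quad p=\tfrac12,\quad m=\Big\lfloor\frac{k-2}6\Big\rfloor\ge\frac k{13},\quad \theta=\tfrac18\min\big\{1,\sqrt{k/n}\big\},\quad \kappa=\frac{\theta}{1000}.$$
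Then $V\le1/4$, and the average regret is at least $\theta/52-\theta/1000\ge8\theta/500$. Some $\sigma$ attains at least the average.

**(ii)** Choose $\theta=1$, $p=1-\varepsilon/2$, $\kappa=1/2$, $b=2\lceil1/\varepsilon\rceil$ and $m=\lfloor(k-2)/(b+2)\rfloor$. We have $6\le b\le3/\varepsilon$ and $k\ge b^2$, so $1\le m\le\varepsilon k/2$. By (5), $h_{\lambda_\sigma}$ has accuracy at least $p(1-m/k)\ge1-\varepsilon$.

Since $N\le2m+b+3$,
$$\frac Nk+V\le\varepsilon+\frac{b+3+nb}k\le\varepsilon+\frac{3nb}k\le2\varepsilon .$$
The mean accuracy of $\hat h$ given $X=0$ is at most $\frac12+\frac12(N/k+V)\le\frac12+\varepsilon$. Given $X\ne0$, it is at most $2/k\le1/2$. This proves the accuracy statement.

For even $k$, the label $\xi=(-1)^Y$ is balanced. Outside an event of probability at most $\varepsilon$, (5) places the bridge score strictly on the correct side of $1/2$. Its AUC is therefore at least $1-2\varepsilon$.

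For any score $f$, conditioning on the labels of two independent records gives
$$\mathrm{AUC}(f)-\tfrac12=\mathbb E\big[\xi\,\psi_f(X,Z)\big],\qquad \psi_f(x,z)=\mathbb E\,\mathrm{sgn}\big(f(x,z)-f(X',Z')\big).$$
The function $\psi_f$ depends only on $f$ and the known marginal $P_{X,Z}$. Since $b$ is even, flipping $\sigma_j$ flips $\xi$ throughout block $j$ at $X=0$. By (6), the mean AUC of any procedure is at most
$$\tfrac12+V+N/k+(1-p)\le\tfrac12+3\varepsilon.$$

**(iii)** Let $\hat P$ be the empirical law. Uniformly over all rules, empirical and true accuracy differ by at most $\sum_{x,z}\max_y|\hat P-P|(x,y,z)$. The expectation of this sum is at most
$$\sum_{x,z}\Big(\sum_y\mathrm{Var}\,\hat P(x,y,z)\Big)^{1/2}\le\sum_{x,z}\sqrt{P(x,z)/n}\le\sqrt{|\mathcal X|k/n}.$$
Empirical maximization over any class of rules loses at most twice this amount. The frequency table is the empirical maximizer over all rules. ∎

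### A.5 Theorem 3.3

*Proof.* We reduce from 3-SAT. Perrucci and Sabia (2007) also use Chebyshev polynomials to encode satisfiability in one real variable. Here we need an encoding that tolerates approximate arithmetic.

**Step 1: arithmetic with gates.** A gate with $I=J=\{i\}$ and $a=0$ copies $w_i$, so any two earlier functions can be placed in consecutive positions. Call $f$ *available* if both $f$ and $-f$ occur in the circuit. As in Section A.3, we can make $0$, $\frac12\log2$ and $\frac12(t-\log2)$ available using only $a\in\{0,\pm1\}$.

If $f$ and $f'$ are available, then $O(1)$ gates with $a=0$ make $(f+f')/2$ and $\frac12\log(\cosh f/\cosh f')$ available. The same therefore holds for
$$f*f'=\frac12\log\frac{\cosh((f+f')/2)}{\cosh((f-f')/2)}.$$
From $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, we get
$$|f*f'-ff'/4|\le\tfrac23\nu^4\qquad\text{whenever }|f|,|f'|\le2\nu. \tag{7}$$

A *bounded program* starts from the functions $1$ and $\chi(t)=t/\log2-1$ on $T$. Each of its $D\ge1$ steps forms a sum, difference, product or half of earlier functions, and all values stay in $[-1,1]$. Put
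$$\nu_0=2^{-K-1}\log2,\qquad \nu_{r+1}=\nu_r^2/8,$$
where $K$ is an integer with $8^D\nu_0\le1$. We claim that, for every function $F$ present after step $r$, we can make available an $f$ with
$$|f/\nu_r-F|\le8^r\nu_0\quad\text{on }T. \tag{8}$$

For $r=0$, $K$ halvings give exact representations. Every function present after step $r+1$, old or new, can be written as $F_1F_2+F_3F_4$. Here each $F_i$ is $0$, $\pm1$ or $\frac12$ times a function present after step $r$, so it has a representation $f_i$ satisfying (8). Take
$$f=\tfrac12(f_1*f_2+f_3*f_4).$$
By (7), the error $|f/\nu_{r+1}-F|$ is at most $2(3\cdot8^r\nu_0+\frac83\nu_r^2)\le8^{r+1}\nu_0$. This proves the claim, using $O(K+D^2)$ gates in total.

**Step 2: encoding a formula.** Consider a formula with $d$ variables and $q$ clauses, with no variable repeated within a clause. Let $M$ be the least power of two with $M\ge32q$. Write $\chi=\cos\vartheta$. By repeated angle doubling, a bounded program of length $O(d\log M)$ computes
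$$x_i=\tfrac12+\tfrac12\cos(M^i\vartheta),\qquad i=1,\dots,d.$$
Let $W$ be the expected number of violated clauses when the variables are independently true with probabilities $x_i$. It is a sum of $q$ products of at most three factors, each of the form $x_i$ or $1-x_i$. A bounded program of polynomial length $D$ computes $F=(\frac12-W)/M$, by dividing each term by $M$ before adding.

If the formula is unsatisfiable, then $W\ge1$, so $F\le-1/(2M)$ on $T$.

Otherwise, let $x^*\in\{0,1\}^d$ be a satisfying assignment. Start from $\vartheta_0=\pi/2$, and choose $\vartheta_i$ within $\pi/M^i$ of $\vartheta_{i-1}$ so that $x_i(\vartheta_i)=x_i^*$. Then $|\vartheta_d-\vartheta_i|\le2\pi/M^{i+1}$, which gives
$$|x_i(\vartheta_d)-x_i^*|\le\pi/M,\qquad |\cos\vartheta_d|\le1/4 .$$
The point $t=(1+\cos\vartheta_d)\log2$ lies in $T$. At this point $W\le q\pi/M<1/4$, so $F\ge1/(4M)$.

**Step 3: the population.** Take $K=3D+3+\log_2M$, so that the error in (8) at $r=D$ is at most $1/(8M)$. Put $\Gamma=2^D(K+4)+M$ and $\gamma=e^{-\Gamma}$. Then
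$$\frac{\nu_D}{8M}=\frac{(\nu_0/8)^{2^D}}M\ge\gamma .$$
If the formula is satisfiable, the representation $f$ of $F$ is at least $\gamma$ somewhere on $T$. If it is not, $f\le-\gamma$ throughout $T$.

Let $N$ be the size of the circuit. Apply Proposition 2.1 with the single output $f$ and $b=\lceil2(N+1)/\varepsilon\rceil$. Then apply Proposition 2.2 with $p=1-\varepsilon/2$ and $\kappa=1/2$. Since $\log\Gamma$ is polynomial in the size of the formula, both constructions take polynomial time.

Let $P=P[\pi]$, where $\pi$ is the identity coupling. By (2), $\delta_c>0$. In the satisfiable case, some $\lambda\in[1,2]$ has accuracy at least $p(1-1/k)\ge1-\varepsilon$. In the unsatisfiable case, for every $\lambda\in[1,2]$, the rule $h_\lambda(0,\cdot)$ is wrong on $b-1$ states. Its accuracy is then at most $(N+1)/k+(1-p)\le\varepsilon$. ∎

### A.6 Proposition 3.4

*Proof.* The quantity $I(\lambda)=\mathrm{KL}(Q_\lambda\|P_\rho)$ is a conditional mutual information, so it lies in $[0,\log k]$. Let $\lambda'<\lambda$. Dividing the two optimality inequalities by $\lambda$ and $\lambda'$ respectively and adding them gives $\mathbb E_{Q_{\lambda'}}c\le\mathbb E_{Q_\lambda}c$.

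The function $\log(Q_\lambda/P_\rho)+c/\lambda$ is a function of $(x,y)$ plus a function of $(x,z)$. It therefore has the same mean under every member of $\Pi$. Hence
$$\mathrm{KL}(Q_{\lambda'}\|Q_\lambda)=I(\lambda')-I(\lambda)+\frac{\mathbb E_{Q_{\lambda'}}c-\mathbb E_{Q_\lambda}c}{\lambda}\le I(\lambda')-I(\lambda).$$
Choose one $\lambda$ for each value attained by $\lfloor nI(\lambda)\rfloor$. This gives at most $1+n\log k$ grid points, and Pinsker's inequality gives the total variation bound.

The population and all bridges share the marginal $P_{X,Z}$. The sampled accuracies of two bridges therefore differ by at most their total variation distance. Finally, Hoeffding's maximal inequality shows that empirical maximization over a grid $\Lambda$ loses at most $\sqrt{\log|\Lambda|/(2n)}$ in expectation. Adding the two errors completes the proof. ∎
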